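\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\Fc}{\mathcal F_{\mathrm{conv}}}
\newcommand{\N}{\mathcal N}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sw}{sw}

\title[ReLU nets with commuting layers]{Function Approximation by Deep ReLU Nets with Commuting Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How much of the expressive power of a deep net comes from the order of its layers? In Hanin's narrow nets for convex functions the order is irrelevant, because the layers commute. We show that commutation costs half of the approximation exponent. With bounded width, bounded hidden states and polynomially bounded real weights, nets with $k$ commuting layers approximate $s$-smooth functions of $d$ variables at the rate $k^{-s/d}$, while general nets reach $k^{-2s/d}$. More generally, if order matters only within groups of $D$ layers, the optimal rate is $(kD)^{-s/d}$. These rates are sharp up to logarithms, and so is Hanin's rate $k^{-2/d}$ for convex functions among nets with commuting layers. The reason is that commutation lowers the metric entropy from quadratic to nearly linear in the depth. The effect is fragile: commutators of size $k^{-k/4}$ already restore the exponent $2s/d$.
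\end{abstract}

\maketitle

\section{Introduction}

Hanin \cite{Han} proved that $\Relu$ nets of width $d+1$ and depth $k$ approximate convex Lipschitz functions on $[0,1]^d$ with error $O(k^{-2/d})$. His nets are composed of the layers
\begin{equation}\label{E:hanin}
H_j(x,y)=\bigl(x,\max\{y,g_j(x)\}\bigr),\qquad g_j \text{ affine},
\end{equation}
each of which, for $x\in[0,1]^d$, is an affine conjugate of $\Relu$. These layers have a property that plays no role in \cite{Han}:
\[H_i\circ H_j=H_j\circ H_i.\]
The net is deep, but its layers can be shuffled without changing anything.

Soon afterwards, Yarotsky \cite{Yar2} found that nets of bounded width can converge twice as fast as a count of their parameters suggests. For Lipschitz functions, the error at depth $k$ is of order $k^{-2/d}$ rather than $k^{-1/d}$. This is often called super-convergence. The nets that achieve it first load a real number and then read its digits, so the order of their layers is essential. Trained residual nets, on the other hand, are known to tolerate some reordering \cite{VWB}. We ask the following.
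\begin{enumerate}
\item[{\bf Q1.}] Can nets with commuting layers super-converge? \smallskip
\item[{\bf Q2.}] What is the optimal rate when order matters only within groups of $D$ layers?
\end{enumerate}

The usual arguments do not decide Q1. A net with commuting layers still has on the order of $k$ free real parameters. It can have exponentially many affine pieces and be exponentially sensitive to its weights, as the iterates of a tent map show. These are the ingredients of super-convergence.

We prove that the answer to Q1 is nevertheless no, for nets with bounded hidden states and polynomially bounded weights. For functions of smoothness $s$, the answer to Q2 is $(kD)^{-s/d}$ up to logarithms. The main point is that a few members of a commuting family, if known to high precision, nearly determine what commutes with the rest of the family. The remaining layers can then be moved close to the output, where low precision is enough.

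\section{Statement of Results}

A \emph{block of size $w$} is a map between Euclidean spaces of dimension at most $w$ that is computed by a feed-forward $\Relu$ net with at most $w$ hidden layers, each of width at most $w$, and an affine output. Biases count as weights. A \emph{net} $\N$ of size $w$ and depth $k$ consists of blocks $E,H_1,\dots,H_k,P$ of size $w$ and computes
\[f_\N=P\circ H_k\circ\cdots\circ H_1\circ E:[0,1]^d\to\R.\]
We call $H_1,\dots,H_k:\R^v\to\R^v$ its \emph{layers}. For fixed $w$, this is an ordinary $\Relu$ net of bounded width and depth $O(k)$. Except in Theorem \ref{T:idem}, we require the hidden state to stay in the cube $X=[0,1]^v$:
\begin{equation}\label{E:cube}
E([0,1]^d)\subset X,\qquad H_j(X)\subset X\quad\text{for all }j.
\end{equation}
We give $\R^v$ the maximum norm and write $\norm{\cdot}$ for the uniform norm over $X$ or $[0,1]^d$, as appropriate. Put
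\[\kappa(G,H):=\norm{G\circ H-H\circ G}.\]
A net is \emph{$D$-ordered with tolerance $\eta$} if its layers can be partitioned into groups of at most $D$ so that $\kappa(H_i,H_j)\le\eta$ whenever $i$ and $j$ are in different groups. The tolerance is $0$ unless stated otherwise. Thus a net is $1$-ordered when all its layers commute on $X$, and every net of depth $k$ is $k$-ordered.

For $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, let $\F_s$ consist of the functions $f:[0,1]^d\to[0,1]$ whose partial derivatives up to order $r$ are bounded by $1$, those of order $r$ being $\alpha$-H\"older with constant $1$. Let $\Fc$ consist of the convex functions in $\F_1$. Given $w$ and $b$, set
\[e(\F;k,D):=\sup_{f\in\F}\ \inf_\N\ \norm{f-f_\N},\]
where $\N$ ranges over the $D$-ordered nets of size $w$ and depth $k$ with real weights in $[-k^b,k^b]$. Throughout, $c$ and $C$ are positive constants that depend at most on $d,s,w,b$ and may change from line to line.

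\begin{theorem}\label{T:rates}
Let $d\ge1$ and $s>0$, and fix $w$ and $b$ sufficiently large in terms of $d$ and $s$. The following hold for all large $k$.
\begin{description}
\item[1. (Smooth functions)] For every $1\le D\le k$,
\begin{equation}\label{E:smooth}
c\,\bigl(kD\log^3k\bigr)^{-s/d}\ \le\ e(\F_s;k,D)\ \le\ C\,\bigl(kD/\log^2k\bigr)^{-s/d}.
\end{equation}
\item[2. (Convex functions)]
\begin{equation}\label{E:convex}
c\,\bigl(k\log^3k\bigr)^{-2/d}\ \le\ e(\Fc;k,1)\ \le\ C\,k^{-2/d}.
\end{equation}
\end{description}
Both lower bounds remain true if a tolerance $k^{-Ck}$ is allowed.
\end{theorem}

Taking $D\approx k^\gamma$ gives the exponent $(1+\gamma)s/d$, which passes continuously from the classical value to that of super-convergence. The main novelty is in the lower bounds. They follow from an entropy estimate.

\begin{theorem}\label{T:entropy}
For every $w$ there is a $C$ with the following property. Let $k,B\ge2$, $1\le D\le k$ and $0<\ep<1$. Suppose that $\N_1,\dots,\N_M$ are nets of size $w$ and depth $k$, with weights in $[-B,B]$, which are $D$-ordered with tolerance $\ep B^{-Ck}$. If $\norm{f_{\N_a}-f_{\N_{a'}}}>\ep$ for all $a\ne a'$, then
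\begin{equation}\label{E:entropy}
\log M\le Ck\left(D\log^2k\,\log B+\log\frac1\ep\right).
\end{equation}
\end{theorem}

The standard bound for general nets has $k$ in place of $D\log^2k$. The tolerance in these theorems is very small, and our next result shows that it has to be. It also shows that two commuting families, applied one after the other, already give the full exponent.

\begin{theorem}\label{T:fragile}
Let $d,s,w,b$ be as in Theorem \ref{T:rates} and let $k$ be large. For every $f\in\F_s$ there is a net $\N$ of size $w$ and depth $k$, with weights in $[-k^b,k^b]$, such that
\[\norm{f-f_\N}\le C\,(k^2/\log k)^{-s/d},\qquad \kappa(H_i,H_j)\le k^{-k/4}\quad\text{for all }i,j.\]
Moreover, for some $l$, the layers $H_1,\dots,H_l$ commute and $H_{l+1}=\dots=H_k$.
\end{theorem}

We do not know whether the bound on the weights can be removed from Theorem \ref{T:rates}. It can be removed if we use a second property of the layers \eqref{E:hanin}, namely $H_j\circ H_j=H_j$. Call a net \emph{order-free} if, for each input $x$, the state $H_{j_n}\circ\dots\circ H_{j_1}\circ E(x)$ depends only on the set $S=\{j_1,\dots,j_n\}$, regardless of order and repetitions. Denote this state by $u_S(x)$, and write $[k]=\{1,\dots,k\}$.

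\begin{theorem}\label{T:idem}
Consider order-free nets of size $w$ and depth $k\ge2$, with arbitrary real weights and without the requirement \eqref{E:cube}.
\begin{enumerate}
\item There is an $r$, depending only on $w$, such that for every input $x$ some $S\subset[k]$ with $|S|\le r$ satisfies $u_S(x)=u_{[k]}(x)$.
\item The worst-case error of best approximation by these nets is at least $c(k\log k)^{-s/d}$ on $\F_s$, and at least $c(k\log k)^{-2/d}$ on $\Fc$.
\end{enumerate}
\end{theorem}

\section{Relation to Previous Work}

\begin{enumerate}
\item The upper bound in \eqref{E:convex} is Hanin's \cite{Han}, and his layers \eqref{E:hanin} suggested our questions. Later work on narrow nets, beginning with Hanin--Sellke \cite{HaSe}, mixes maxima with minima and so gives up commutation.
\medskip
\item Super-convergence is due to Yarotsky \cite{Yar2} and rests on the bit extraction of Bartlett--Maiorov--Meir \cite{BMM}. It was extended and sharpened in \cite{YZ,SYZ,Sie}, among other papers. For $D=k$, the exponent in \eqref{E:smooth} is theirs. The intermediate exponents in \cite{Yar2,YZ} come from limiting the depth relative to the number of weights. In Theorem \ref{T:rates}, both are of order $k$ for every $D$.
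\medskip
\item Super-convergence is also known to fail when the weights depend continuously on the target function \cite{DHM}, and when they are quantized \cite{PV}. For narrow nets, the closest lower bound we know is in \cite{Narrow}. There the rate $k^{-1/d}$ is shown to be optimal, up to a logarithm, for weights drawn from a fixed set of polynomial size. We make neither assumption. For general nets with bounded real weights, entropy quadratic in the depth is sharp, by Ou--B\"olcskei \cite{OB}.
\medskip
\item The simplest commuting families consist of one repeated layer. Approximation by such nets is studied in \cite{ZLZ,AHB}, and we claim no novelty for the upper bound in \eqref{E:smooth} at $D=1$. Lower bounds for a repeated layer follow from its bounded number of parameters. Theorem \ref{T:rates} says that $k$ different commuting layers do no better, up to logarithms. Our constructions use the encoding of programs by real numbers of Siegelmann--Sontag \cite{SS}, and the arithmetic and local Taylor expansions of Yarotsky \cite{Yar1}.
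\medskip
\item The proof of Theorem \ref{T:entropy} combines a replacement argument in the style of Lindeberg with the random hitting sets of Haussler--Welzl \cite{HW}. Part (1) of Theorem \ref{T:idem} bounds what lattice theorists call the breadth of a semilattice. Part (2) then follows by the method of Goldberg--Jerrum \cite{GJ}.
\end{enumerate}

\section{Proof of Theorem \ref{T:entropy}}

We use the Tarski--Seidenberg theorem, which says that a projection of a semialgebraic set is semialgebraic, and the following form of Warren's bound \cite{War,PR}.

\begin{proposition}\label{P:warren}
There is an absolute constant $C_0$ such that any $n\ge1$ real polynomials of degree at most $q\ge1$ in $p$ variables realize at most $(C_0qn)^p$ sign patterns in $\{-,0,+\}^n$.
\end{proposition}

There are finitely many architectures for a block of size $w$. We can therefore fix $L=B^{C}\ge3$ so that, on the unit cube, every such block with weights in $[-B,B]$ is $L$-Lipschitz in its argument and in its vector of weights, both in the maximum norm.

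We write compositions as products, so the leftmost factor is applied last. We repeatedly use the following observation. If part of a product of layers is changed by at most $t$ on $X$, and at most $l$ layers stand to the left of that part, then the product changes by at most $L^lt$.

The first lemma compares two nets. It allows corresponding layers to differ by much more than $L^{-k}$, provided that most commutators \emph{between} the two nets are small. For $\delta>0$, put
\[t_m:=\delta L^{-\min\{2mD,\,k\}},\qquad 1\le m\le k.\]

\begin{lemma}\label{L:exchange}
Let $G_1,\dots,G_k$ and $H_1,\dots,H_k$ be two families of $L$-Lipschitz maps of $X$ into itself. Suppose that each is $D$-ordered with tolerance $\eta$, for the same partition of $[k]$, and that
\begin{enumerate}
\item[(a)] $\norm{G_j-H_j}\le\delta L^{-D}$ for all $j$;
\item[(b)] for all $j,m\in[k]$, fewer than $m$ indices $i$ outside the group of $j$ satisfy $\kappa(G_j,H_i)>t_m$.
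\end{enumerate}
Then
\[\norm{G_k\cdots G_1-H_k\cdots H_1}\le k^2\delta+3k^3L^k\eta.\]
\end{lemma}

\begin{proof}
Every product below has $k$ factors. By a \emph{rearrangement} we mean a permutation of a string of consecutive factors, all from the same family, that keeps the order within each group. It takes at most $k^2$ exchanges of adjacent factors from different groups, so it changes the product by at most $k^2L^k\eta$.

Let $I_1,\dots,I_n$ be the groups. Let $\mathbf G_a$ and $\mathbf H_a$ be the products over $I_a$, in the original order, and set
\[Z_a:=\mathbf H_n\cdots\mathbf H_{a+1}\,\mathbf G_a\cdots\mathbf G_1,\qquad 0\le a\le n.\]
Then $Z_n$ and $Z_0$ are rearrangements of the two products in the statement. We pass from $Z_a$ to $Z_{a-1}$ in three steps.

First we move the factors of $\mathbf G_a$ to the left of all the $H$'s, one at a time, starting with the leftmost and keeping their order. Before moving a factor $G_j$, we rearrange the products $\mathbf H_{a'}$, $a'>a$, so that
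\[\max_{i\in I_{a'}}\kappa(G_j,H_i)\]
is nonincreasing from left to right. By (b), this quantity is at most $t_m$ for the $m$-th group from the left. When $G_j$ is exchanged with a factor of that group, at most $mD$ of the $H$'s and at most $D$ of the $G$'s stand to the left of the pair. That is at most $\min\{2mD,k\}$ factors, so the exchange changes the product by at most $\delta$. Each $G_j$ takes part in at most $k-1$ such exchanges.

Now $\mathbf G_a$ stands at the far left. We replace each of its factors $G_j$ by $H_j$. By (a), each replacement costs at most $\delta$. Finally, one more rearrangement produces $Z_{a-1}$.

Summing over $a$, the exchanges and replacements cost at most $k^2\delta$. The number of rearrangements is at most $k+n+2\le3k$.
\end{proof}

The second lemma selects the layers that must be known precisely in order to guarantee (b).

\begin{lemma}\label{L:levels}
Let $H_1,\dots,H_k:\R^v\to\R^v$ be blocks of size $w$, and fix a partition of $[k]$ into groups. There are $\mu_1,\dots,\mu_k\in[k]$ with
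\begin{equation}\label{E:levels}
\mu_1+\dots+\mu_k\le Ck\log^2k
\end{equation}
and the following property. For every block $G:\R^v\to\R^v$ of size $w$, every $t\ge0$ and every group $I$, the set
\begin{equation}\label{E:range}
R=\{i\notin I:\ \kappa(G,H_i)>t\}
\end{equation}
is empty or contains an index $i$ with $\mu_i\ge|R|/2$.
\end{lemma}

\begin{proof}
Fix architectures for $G$ and $H$. The inequality $\kappa(G,H)>t$ says that there is a $u\in X$ with $|G(H(u))-H(G(u))|_\infty>t$. By Tarski--Seidenberg, its truth is determined by the signs of a fixed finite list of polynomials in $t$ and the weights of $G$ and $H$.

Substitute the weights of $H_1,\dots,H_k$ in turn. We get at most $Ck$ polynomials of bounded degree in a bounded number of variables, namely $t$ and the weights of $G$. There are at most $k$ choices of $I$. By Proposition \ref{P:warren}, the number of distinct sets \eqref{E:range} is therefore at most $k^{C_1}$, where $C_1$ depends only on $w$.

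Let $\mu\le k$ be a power of two. A sample of $\lceil(k/\mu)\log(2k^{C_1})\rceil$ independent uniform indices misses a given set of at least $\mu$ indices with probability at most $1/(2k^{C_1})$. Hence some $S_\mu\subset[k]$ with $|S_\mu|\le C(k/\mu)\log k$ meets every set \eqref{E:range} that has at least $\mu$ elements. We may take $S_1=[k]$.

Let $\mu_i$ be the largest $\mu$ with $i\in S_\mu$. Then $\sum_i\mu_i\le\sum_\mu\mu|S_\mu|$, which gives \eqref{E:levels}. A nonempty $R$ meets $S_\mu$ for the largest power of two $\mu\le|R|$, which gives the stated property.
\end{proof}

We now prove the theorem. Set
\[\delta:=\frac{\ep}{3Lk^2},\qquad \eta:=\frac{\delta L^{-k}}{3k}.\]
For $C$ large we have $\ep B^{-Ck}\le\eta$, so the nets in the statement are $D$-ordered with tolerance $\eta$. To each of them we attach a \emph{code}, which records:
\begin{itemize}
\item the architectures of its blocks, its partition into groups, and numbers $\mu_i$ as in Lemma \ref{L:levels};
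\item the weights of $H_i$, rounded down to multiples of $\delta L^{-4\mu_iD-3}$;
\item the weights of $E$ and $P$, rounded down to multiples of $\delta L^{-k-1}$.
\end{itemize}
The first item has at most $C^kk^{2k}$ possible values. Once it is fixed, the logarithm of the number of possibilities for the others is at most
\[C\sum_{i=1}^k\Bigl(\mu_iD\log B+\log\frac1\delta\Bigr)+C\Bigl(k\log B+\log\frac1\delta\Bigr).\]
By \eqref{E:levels}, the logarithm of the number of codes is bounded by the right side of \eqref{E:entropy}. It remains to show that two nets with the same code compute functions at most $\ep$ apart.

Let their layers be $G_i$ and $H_i$. Then
\begin{equation}\label{E:close}
\norm{G_i-H_i}\le\delta L^{-4\mu_iD-2},
\end{equation}
which gives condition (a) of Lemma \ref{L:exchange}. Suppose that (b) fails for some $j$ and $m$. By Lemma \ref{L:levels}, there is an $i$ outside the group of $j$ with $\kappa(G_j,H_i)>t_m$ and $\mu_i\ge m/2$. But $\kappa(G_j,G_i)\le\eta$, so \eqref{E:close} gives
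\[\kappa(G_j,H_i)\le\eta+(L+1)\norm{G_i-H_i}\le\tfrac12\delta L^{-k}+\tfrac12\delta L^{-2mD}\le t_m.\]
This is a contradiction. Lemma \ref{L:exchange} therefore applies, and the two products of layers differ by at most $2k^2\delta$.

The two input blocks differ by at most $\delta L^{-k}$, and so do the two output blocks. Hence the two functions differ by at most
\[\delta+L(2k^2\delta+\delta)\le3Lk^2\delta=\ep.\]
This completes the proof. \qed

\section{Proof of Theorem \ref{T:rates}}\label{S:rates}

\subsection*{Lower bounds}
Fix a smooth $\psi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ at the center. For $n\ge1$ and signs $\sigma_J=\pm1$, put
\begin{equation}\label{E:bumps}
f_\sigma(x):=f_0(x)+\gamma n^{-s}\sum_{J\in\{0,\dots,n-1\}^d}\sigma_J\,\psi(nx-J).
\end{equation}
For $\F_s$ we take $f_0=1/2$. For $\Fc$ we take $s=2$ and $f_0=1/2+|x|^2/(4d)$. If $\gamma>0$ is a small constant, then all $2^{n^d}$ functions $f_\sigma$ belong to the class. Their pairwise distances equal $2\ep$, where $\ep:=\gamma n^{-s}$.

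Suppose that each $f_\sigma$ is at distance less than $\ep/2$ from the function computed by an admissible net. Theorem \ref{T:entropy}, with $B=k^b$, gives
\[n^d\le Ck\,(D\log^3k+\log n).\]
This is false for $n=\lceil(AkD\log^3k)^{1/d}\rceil$ if $A$ is a large constant. So the worst-case error is at least $\ep/2$ for this $n$, which proves both lower bounds. The tolerance allowed by Theorem \ref{T:entropy} is at least $k^{-Ck}$.

\subsection*{The upper bound for convex functions}
We recall the classical argument, in order to check the size of the weights. Each $x\in[0,1]^d$ has a subgradient $\xi$ of $f$ with $|\xi|\le1$. Choose $k$ such pairs $(x_j,\xi_j)$ so that every $x+\xi$ is within $Ck^{-1/d}$ of some $x_j+\xi_j$. Put $g_j(x)=f(x_j)+\xi_j\cdot(x-x_j)$. Then
\[0\le f(x)-g_j(x)\le(\xi-\xi_j)\cdot(x-x_j)\le\tfrac14|x+\xi-x_j-\xi_j|^2.\]
The layers \eqref{E:hanin} built from these $g_j$ have bounded weights, preserve $[0,1]^{d+1}$ and commute. With $E(x)=(x,0)$ and $P(x,y)=y$, the error is at most $Ck^{-2/d}$.

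\subsection*{The upper bound for smooth functions}
We first construct a single block whose iterates approximate $f$ on a small cube. The function $f$ enters only through one real number.

\begin{lemma}\label{L:machine}
Let $m,n\ge1$ be integers with $N:=mn\ge2$. There are a block
\[U:[0,1]^d\times[0,1]^{1+p}\to[0,1]^{1+p}\]
of size at most $C(d,s)$, with weights of magnitude at most $N^{C(d,s)}$, a point $z_0\in[0,1]^p$, and an affine function $\pi$ with bounded coefficients, with the following property.

For every $f\in\F_s$ and every closed cube $Q$ of the grid of mesh $1/m$ in $[0,1]^d$, there are $\tau_Q\in[0,1]$ and $F_Q:[0,1]^d\to[0,1]$ such that
\begin{equation}\label{E:local}
F_Q\le f+CN^{-s}\ \text{ on }[0,1]^d,\qquad F_Q\ge f-CN^{-s}\ \text{ on }Q.
\end{equation}
For every $x$ and every $T\ge Cn^d\log N$, the $T$-th iterate of $U(x,\cdot)$ maps $(\tau_Q,z_0)$ to a point $u$ with $\pi(u)=F_Q(x)$.
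\end{lemma}

\begin{proof}
Consider a machine with $p$ registers that hold numbers in $[-K,K]$ and start at $0$. Here $p$ and $K$ are large constants. An instruction overwrites one register by one of
\[0,\quad 1,\quad x_l,\quad a\pm a',\quad a/2,\quad\min\{a,a'\},\quad\max\{a,a'\},\quad\Relu(1-N|a|),\]
truncated to $[-K,K]$, where $a$ and $a'$ are the contents of specified registers. We add an idle instruction $I_0$. This gives a list $I_0,\dots,I_{r-1}$ of bounded length.

With $O(q)$ instructions the machine can produce any constant in $[-1,1]$ to accuracy $2^{-q}$, one binary digit at a time. It can also square a number $a\in[0,1]$ to this accuracy, by truncating the expansion \cite{Yar1}
\[a^2=a-\sum_{i\ge1}a_i,\qquad a_0=a,\quad a_{i+1}=\tfrac12\min\{a_i,\,4^{-i}-a_i\},\]
in which $0\le a_i\le4^{-i}$; the number $4^{-i}$ is kept in a register. Since $aa'=|\frac{a+a'}2|^2-|\frac{a-a'}2|^2$, it can multiply two numbers in $[-1,1]$ to accuracy $2^{-q}$ with $O(q)$ instructions.

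For a point $y$ of the grid of mesh $1/N$, let $T_y$ be the Taylor polynomial of $f$ at $y$ of degree $\lceil s\rceil-1$, and put
\[\phi_y(x)=\prod_{l=1}^d\Relu(1-N|x_l-y_l|).\]
The sum of the $\phi_y$ over $y\in Q$ takes values in $[0,1]$ and equals $1$ on $Q$. Also $|T_y-f|\le CN^{-s}$ wherever $\phi_y\neq0$. Since $f\ge0$, the function $\sum_{y\in Q}\phi_yT_y$ satisfies \eqref{E:local}.

This function is a sum of at most $Cn^d$ products, and the partial sums are bounded by a constant. Each product has a bounded number of factors in $[-1,1]$. Each factor is a constant, a difference $x_l-y_l$, or $\Relu(1-N|x_l-y_l|)$. The machine can therefore evaluate the sum to accuracy $CN^{d+1}2^{-q}$ with $Cn^dq$ instructions. Take $q=\lceil(d+s+1)\log_2N\rceil$, truncate the result to $[0,1]$, and call it $F_Q$. It satisfies \eqref{E:local}.

If $I_{\omega_1},I_{\omega_2},\dots$ is the finite program just described, set
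\[\tau_Q:=\sum_{t}2\omega_t(2r)^{-t}.\]
This number lies in $\Lambda_{\omega_1}$, where the intervals $\Lambda_i=[\frac{2i}{2r},\frac{2i+1}{2r}]$ are disjoint. Choose continuous piecewise affine maps $\Sigma,\beta_0,\dots,\beta_{r-1}$ of $[0,1]$ into itself so that on $\Lambda_i$ we have $\Sigma(\tau)=2r\tau-2i$, $\beta_i=1$, and $\beta_j=0$ for $j\ne i$. Identify $[-K,K]$ affinely with $[0,1]$, and define
\[U(x,\tau,z):=\Bigl(\Sigma(\tau),\ \max_i\min\{I_i(x,z),\beta_i(\tau)\}\Bigr),\]
with maxima and minima taken in each coordinate. This block executes the first instruction encoded in $\tau$ and deletes it. When the program ends, $\tau=0$ and the block idles. Finally, let $z_0$ represent the initial registers and let $\pi$ read the register that holds the result.
\end{proof}

Suppose first that $D<C_2\log k$, where $C_2$ is a large constant. Take $m=1$ and $n=\lfloor(ck/\log k)^{1/d}\rfloor$. Use $k$ copies of the layer $(x,u)\mapsto(x,U(x,u))$, with $E(x)=(x,\tau_Q,z_0)$ and $P(x,u)=\pi(u)$. This net is $1$-ordered and has error at most $C(k/\log k)^{-s/d}$, which implies the upper bound in \eqref{E:smooth}.

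Now let $D\ge C_2\log k$. We need two devices. For $u,u',\chi\in[0,1]$, define a switch by the median
\[\sw_\chi(u,u'):=\med\{u-\chi,\ u',\ u+\chi\}.\]
It lies between $u$ and $u'$, equals $u$ when $\chi=0$, and equals $u'$ when $\chi=1$. We apply it to vectors coordinatewise. Next, for a cube $Q$, let $\lambda Q$ be its dilate about its center. Let $\chi_Q$ and $\chi_Q^+$ be piecewise affine functions of the $\ell^\infty$ distance to the center, with three pieces and values in $[0,1]$, such that
\[\chi_Q=1\text{ on }Q,\quad\chi_Q=0\text{ off }\tfrac54Q,\qquad\chi_Q^+=1\text{ on }\tfrac54Q,\quad\chi_Q^+=0\text{ off }\tfrac32Q.\]
The \emph{parity} of a cube in a grid is its index vector modulo $2$. If two distinct cubes of a grid have the same parity, their dilates by $3/2$ are disjoint.

Set
\[m_1=\lfloor(k/D)^{1/d}\rfloor,\qquad m_2=\lfloor(D/2)^{1/d}\rfloor,\qquad m=m_1m_2,\qquad n=\lfloor(cD/\log k)^{1/d}\rfloor.\]
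We choose $c$ small enough that $\lfloor D/2\rfloor$ iterations suffice in Lemma \ref{L:machine}, and then $C_2$ large enough that $n\ge2$. Divide $[0,1]^d$ into $m_1^d$ large cubes $R$, and each of these into $m_2^d$ small cubes $Q$. The \emph{type} of $Q\subset R$ is the pair formed by the parities of $R$ and $Q$ in their respective grids.

The state of the net consists of $x$, which never changes, and one workspace $(\nu,u)=(\nu,\tau,z)\in[0,1]^{2+p}$ for each of the $4^d$ types. The block $E$ sets each workspace to $(0,0,z_0)$. Each large cube $R$ contributes one group of layers, in the following order.
\begin{enumerate}
\item For each small cube $Q\subset R$, there is one layer that acts on the workspace of the type of $Q$ by
\begin{equation}\label{E:load}
\nu\mapsto\max\{\nu,\chi_Q(x)\},\qquad\tau\mapsto\max\{\tau,\tau_Q\chi_Q^+(x)\}.
\end{equation}
\item There are then $\lfloor D/2\rfloor$ copies of the layer that acts by
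\[u\mapsto\sw_{\chi_R^+(x)}\bigl(u,U(x,u)\bigr)\]
on each workspace whose type begins with the parity of $R$.
\end{enumerate}
The block $P$ returns the maximum of $\min\{\nu,\pi(u)\}$ over the workspaces.

All blocks have bounded size and polynomially bounded weights, and \eqref{E:cube} holds. Each group has at most $D$ layers, so there are at most $k$ layers in all. We pad with identity layers to reach depth $k$.

Consider layers from the groups of $R\ne R'$. If $R$ and $R'$ have different parities, the layers act on different workspaces. If they have the same parity, then for each $x$ at least one of the two layers is the identity. In both cases the layers commute on the whole state cube, so the net is $D$-ordered.

Fix an input $x$. A workspace that ends with $\nu=0$ contributes at most $0\le f(x)$ to the maximum. If it ends with $\nu>0$, then $x\in\frac54Q$ for some $Q\subset R$ of its type. In that case $\chi_Q^+(x)=\chi_R^+(x)=1$, and the only layers that affect this workspace are the layer \eqref{E:load} for $Q$ and the repeated layer for $R$. Its contribution is then $\min\{\chi_Q(x),F_Q(x)\}$. By \eqref{E:local}, every contribution is at most $f(x)+CN^{-s}$, and a cube $Q$ containing $x$ gives one that is at least $f(x)-CN^{-s}$. Since $N^d=(mn)^d\ge ckD/\log k$, this proves the upper bound in \eqref{E:smooth}. \qed

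\section{Proof of Theorem \ref{T:fragile}}

Put $h=\lfloor k/3\rfloor$. We modify the last construction, taking a single large cube, $m=\lfloor h^{1/d}\rfloor$ and $n=\lfloor(ck/\log k)^{1/d}\rfloor$. We choose $c$ so that $h$ iterations suffice in Lemma \ref{L:machine}. We also add to the state a clock $t\in[0,1]$, which starts at $0$.

The first $l=m^d$ layers are the layers \eqref{E:load}, with both $\chi_Q$ and $\tau_Q\chi_Q^+$ multiplied by $k^{-h}$. They commute with one another, and each is within $k^{-h}$ of the identity on $X$.

The remaining $k-l\ge2h$ layers are all equal. On a workspace, define
\[V(\nu,\tau,z)=\bigl(\min\{k\nu,1\},\min\{k\tau,1\},z\bigr),\qquad V'(\nu,\tau,z)=\bigl(\nu,U(x,\tau,z)\bigr).\]
The repeated layer acts on every workspace by $\sw_{\chi(t)}(V,V')$, where
\[\chi(t)=\med\{0,\ kt-h+1,\ 1\},\]
and then replaces $t$ by $\min\{t+1/k,1\}$. Its first $h$ applications use $V$ and exactly undo the factor $k^{-h}$. The remaining applications, of which there are at least $h$, run $U$. As in Section \ref{S:rates}, the error is at most $C(mn)^{-s}\le C(k^2/\log k)^{-s/d}$.

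The repeated layer is $k^C$-Lipschitz. Its commutator with any of the first $l$ layers therefore has norm at most $(k^C+1)k^{-h}$. For large $k$, this is at most $k^{-k/4}$. \qed

\section{Proof of Theorem \ref{T:idem}}

Fix $x$, and let $S$ be a smallest set with $u_S=u_{[k]}$. We claim that, for $T\subset S$ and $j\in S$,
\begin{equation}\label{E:fixed}
H_j(u_T)=u_T\quad\Longleftrightarrow\quad j\in T.
\end{equation}
If $j\in T$, the equality holds by the definition of an order-free net. Suppose that $j\notin T$ and $u_{T\cup\{j\}}=u_T$. Applying the layers of $S\setminus\{j\}$ to both sides gives $u_S=u_{S\setminus\{j\}}$, which contradicts the choice of $S$.

Whether $H_j(u)=u$ is determined by the signs of at most $C$ affine functions of $u\in\R^v$. Indeed, it suffices to list, for each activation pattern of $H_j$, the resulting pre-activations and the coordinates of $H_j(u)-u$. By \eqref{E:fixed} and Proposition \ref{P:warren},
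\[2^{|S|}\le(C|S|)^w\qquad\text{if }S\neq\emptyset.\]
This bounds $|S|$ in terms of $w$ and proves (1).

For (2), fix points $x_1,\dots,x_M$, numbers $y_1,\dots,y_M$, and one of the at most $C^k$ choices of architectures. For each $i$, consider every sequence of at most $r+1$ layers applied to $E(x_i)$, and every activation pattern of $E$, these layers and $P$. Given the pattern, the following are polynomials of bounded degree in the at most $Ck$ weights:
\begin{itemize}
\item the pre-activations;
\item the coordinates of the change of state caused by the last layer of the sequence, if the sequence is nonempty;
\item the output of $P$ minus $y_i$.
\end{itemize}
There are at most $CMk^{r+1}$ such polynomials. Their signs determine the true activation pattern along each sequence. For an order-free net, they therefore determine which sets $S$ with $|S|\le r$ have $u_S(x_i)$ fixed by all the layers. By (1) there is such a set, and any such set satisfies $u_S(x_i)=u_{[k]}(x_i)$. Hence the signs of the polynomials determine the sign of $f_\N(x_i)-y_i$ for every $i$.

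By Proposition \ref{P:warren}, order-free nets realize at most $(CMk^{r+1})^{Ck}$ patterns of these $M$ signs. If they realize every pattern in $\{-,+\}^M$, then $M\le Ck\log k$.

Apply this to the $M=n^d$ centers $x_i$ of the bumps in \eqref{E:bumps}, with $y_i=f_0(x_i)$. If every $f_\sigma$ could be approximated with error less than $\gamma n^{-s}$, then every pattern in $\{-,+\}^M$ would occur. This is impossible for $n=\lceil(Ak\log k)^{1/d}\rceil$ if $A$ is a large constant, which proves (2). \qed

\end{document}
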